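\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Optimal Multistage Group Testing with a Symmetric Test Rule Is Possible Exactly When the Rule Is Balanced}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the search for exactly $s$ defectives among $t$ samples when the binary outcome of a test is given by a known rule, which need not be monotone. Here $s$ is fixed and $t\to\infty$. We ask for which rules the counting bound $s\log_2t(1+o(1))$ is attained with a number of stages independent of $t$. Call a rule balanced if a random pool of some density is positive with probability exactly $1/2$. For rules that depend only on the number of defectives in the pool, we prove that the bound is attained in the worst case if and only if the rule is balanced; a number of stages polynomial in $s$ then suffices. The same criterion holds for every rule for which adaptive search attains the counting bound on all families of candidates. It also holds for arbitrary rules if the algorithm may fail on a polynomially small fraction of inputs. In particular, three defectives can be found at the counting bound by adaptive tests of the form ``is there exactly one?'', but not in any fixed number of stages.
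\end{abstract}

\section{Introduction}\label{sec::intro}

Group testing goes back to Dorfman~\cite{dorfman}. A set of $t$ samples contains $s$ defective ones, and we want to identify them by testing subsets, called pools. In the classical model a pool is positive when it contains a defective. Other tests may react only above a threshold, or only when the number of defectives lies in some window. A multiple-access channel, for instance, may report only whether exactly one user has transmitted.

We treat all noiseless binary tests together. A \emph{rule} is a function $f\colon\{0,1\}^s\to\{0,1\}$ that depends on each of its variables. The defectives form an unknown tuple $(v_1,\dots,v_s)$ of distinct samples, and the outcome for a pool $A$ is
$$
f(\mathbf 1_A(v_1),\dots,\mathbf 1_A(v_s)).
$$
The rule is known, and the task is to find the set $\{v_1,\dots,v_s\}$. A rule is \emph{symmetric} if the outcome depends only on the number of defectives in $A$.

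An adaptive algorithm may choose each pool after seeing all earlier outcomes. A $p$-stage algorithm submits its pools in at most $p$ batches, and both the size and the content of a batch may depend on the earlier ones. All algorithms are deterministic. Let $N_p(t,f)$ be the least worst-case number of tests of a $p$-stage algorithm, and put
$$
C_p(f)=\varlimsup_{t\to\infty}\frac{N_p(t,f)}{\log_2t}.
$$
Counting gives $C_p(f)\ge s$. Our question is which rules satisfy $C_p(f)=s$ for some finite $p$.

Let $F(q)$ be the probability that $f=1$ when its arguments are independent and each equals 1 with probability $q$. Call $f$ \emph{balanced} if $F(q)=1/2$ for some $q\in(0,1)$. Our main result, Theorem~\ref{th::sym}, states that for every symmetric rule
\begin{equation}\label{eq::crit}
C_p(f)=s\text{ for some }p\iff f\text{ is balanced}.
\end{equation}
Thus the question is decided by the roots of one polynomial. For example, the rule ``one or two defectives'' is balanced for all $s\ge2$, because $F(0)=0$ and $F(1/s)=\frac32(1-1/s)^{s-1}>\frac12$. The rule ``exactly one defective'' has $\max F=(1-1/s)^{s-1}$, so it is unbalanced for all $s\ge3$.

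The criterion extends beyond symmetric rules. It holds whenever adaptive search attains the counting bound on every family of candidates (Theorem~\ref{th::perfect}). It holds for all rules if a polynomially small fraction of inputs may be lost (Theorem~\ref{th::almost}).

\subsection{Related work}

For the classical rule, one stage requires $\Omega(s^2\log t/\log s)$ tests~\cite{dr}, while two stages require only $O(s\log t)$~\cite{dgv}. D'yachkov et al.~\cite{dvps} attained the counting bound for $s=2$ in four stages, and used $(2s-1)\log_2t(1+o(1))$ tests for general $s$. Vorobyev attained the bound for $s=2$ in two stages~\cite{v2} and for $s=3$ in five stages~\cite{v3}. The paper~\cite{v3} is our starting point. It asks whether the bound can be attained for $s>3$, and a positive answer is a special case of~\eqref{eq::crit}. Randomized algorithms with a small failure probability are studied in~\cite{dm}, and adaptive search in an arbitrary family of candidates in~\cite{gls,vnote}.

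Other rules appear in the design of screening experiments~\cite{mal} and in threshold group testing~\cite{dthr}. For the parity rule, the parity-check matrix of a BCH code attains the counting bound in one stage. For a hidden hypergraph with a fixed number of edges of bounded size, the bound is attained in~\cite{hidden} adaptively, and also in two stages with vanishing error.

When $f$ is unknown too, the problem is that of learning a junta from membership queries~\cite{bhl,d00,d03,bc}. In particular, monotone juntas can be learned with $O(2^s+s\log t)$ queries in $O(s)$ stages~\cite{d03}. We know of no published criterion for attaining the exact constant $s$ with boundedly many stages.

\subsection{Our approach}

As in~\cite{v3}, we keep the candidates in a hypergraph $E$, start with pools whose outcomes are equiprobable, and finish with about $\log_2|E|$ tests. If the defectives lie in $s$ known disjoint sets, the last step can be done essentially without loss. Otherwise the best general procedure we have wastes $\varepsilon\log_2t$ tests and takes a number of stages proportional to $1/\varepsilon$. We therefore design a procedure that wastes almost nothing and either separates the defectives or leaves a power of $t$ \emph{fewer} candidates than the number of tests suggests. In the second case the surplus pays for the waste.

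Three ideas make this work without monotonicity. First, by deleting a few samples in advance we force many outcomes of both kinds. Second, we interpolate between negative and positive pools and bisect with exactly fair tests. This produces many small sets, each containing a defective, which $s-1$ defectives are exponentially unlikely to account for. Third, an inequality for polynomials with coefficients $\pm\binom dk$ shows that a symmetric rule can be kept balanced after a defective has been found.

Several tools are borrowed. Bisection between two inputs with different values is used in~\cite{bhl}, splitting at the posterior median in~\cite{hor}, and learning the function induced on the classes of a partition in~\cite{d00,d03}. Grouping vertices by degree appears in~\cite{vnote}. Condition~2 of Lemma~\ref{lem::perfect} is a quantitative relative of the extended teaching dimension~\cite{heg}.

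\subsection{Outline}

Section~\ref{sec::pre} fixes the notation. Section~\ref{sec::lower} shows that balance is necessary. Section~\ref{sec::alg} describes the main procedure, and Section~\ref{sec::zero} turns it into algorithms that never fail. Section~\ref{sec::concl} lists open problems. All lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec::pre}

We write $[t]=\{1,\dots,t\}$ and $L=\log_2t$, and denote the binary entropy function by $h$. The number $t$ is always large enough. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on $f$ and on other fixed parameters. The words ``polynomial in $s$'' refer to a polynomial with absolute coefficients.

\subsection{Hypergraph framework}

An \emph{edge} is an ordered $s$-tuple of distinct samples, which we also call vertices. A \emph{hypergraph} is a set of edges, and the degree of a vertex is the number of edges containing it. Let $g_e(A)$ be the outcome for the pool $A$ when the defectives form the edge $e$. We denote the true edge by $e_{un}$ and put $g=g_{e_{un}}$.

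\begin{definition}\label{def::perfect}
A rule is \emph{perfect} if there is a function $r(t)=o(L)$ with the following property. For every nonempty hypergraph $E$ on $[t]$, some adaptive algorithm finds the defectives with at most $\log_2|E|+r(t)$ tests whenever $e_{un}\in E$.
\end{definition}

\subsection{Partitions}

Let $\cP$ be a partition of $[t]$. A class $V$ is \emph{active} if $g(S)\ne g(S\cup V)$ for some union $S$ of other classes. Such an $S$ is a \emph{witness} for $V$. To \emph{read} $\cP$ means to determine $g$ on all unions of classes. Reading reveals the active classes and their witnesses.

\begin{lemma}\label{lem::read}
The following holds for every rule.
\begin{enumerate}
\item A partition $\cP$ can be read in one stage with $O(1+\log|\cP|)$ tests.
\item Every active class contains a defective.
\item If two unions of classes have different outcomes, then their symmetric difference contains an active class.
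\item If $\cP'$ refines $\cP$, then every active class of $\cP$ contains an active class of $\cP'$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem::finish}
Suppose that a partition with $s$ active classes has been read, and that $e_{un}$ lies in a known hypergraph $E$. Then the defectives can be found in $2s$ stages with $\log_2|E|+O(\log L)$ tests.
\end{lemma}

\section{Lower bound for unbalanced rules}\label{sec::lower}

\begin{theorem}\label{th::lower}
For every unbalanced rule $f$ there is $\lambda>1$ with the following property. Fix $p$ and $0<\varepsilon\le\lambda^{-p}/2$. For large $t$, every $p$-stage algorithm with at most $(s+\varepsilon)L$ tests fails on at least $t^{s-2s\lambda^p\varepsilon}$ edges. In particular,
$$
C_p(f)\ge s+\lambda^{-p}/2.
$$
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th::lower}]
By compactness there is $\gamma>0$ such that $h(F(q))\le1-2\gamma$ for all $q\in[0,1]$. Put $\lambda=1+(s+2)/\gamma$.

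Let $V_0=[t]$. Suppose that all edges inside $V_{i-1}$ produce the same outcomes in the first $i-1$ stages. For these edges stage $i$ consists of the same $n_i\ge0$ pools. The pools cut $V_{i-1}$ into at most $2^{n_i}$ atoms; let $V_i$ be a largest atom. All edges inside $V_i$ produce the same outcomes in the first $i$ stages. Moreover, $|V_i|\ge t2^{-\sigma_i}$, where $\sigma_i=n_1+\dots+n_i$.

If $\sigma_i\le\lambda^i\varepsilon L$ for all $i\le p$, then $|V_p|\ge t^{1-\lambda^p\varepsilon}$. The algorithm is correct on at most $s!$ edges inside $V_p$, and the claim follows.

Otherwise take the first $i$ with $\sigma_i>\lambda^i\varepsilon L$, and put $a=\lambda^{i-1}\varepsilon L$ and $V=V_{i-1}$. Then
$$
a\ge\varepsilon L,\qquad n_i\ge(\lambda-1)a,\qquad |V|\ge t2^{-a}\ge\sqrt t.
$$
Choose $e_{un}$ uniformly among the edges inside $V$. A pool $A$ is positive with probability $F(|A\cap V|/|V|)+O(1/|V|)$, so its outcome has entropy at most $1-\gamma$. The outcomes before stage $i$ are constant, and at most $(s+\varepsilon)L-n_i$ tests follow this stage. Hence the entropy of all outcomes is at most $(s+\varepsilon)L-\gamma n_i$.

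The set of defectives has entropy at least $sL-sa-O(1)$. Its conditional entropy given the outcomes is therefore at least
$$
\gamma(\lambda-1)a-(s+1)a-O(1)=a-O(1).
$$
By Fano's inequality the algorithm fails on at least a fraction $\varepsilon/(2s)$ of the edges inside $V$. Since $|V|\ge t^{1-\lambda^p\varepsilon}$, this is more than the claimed number.
\end{proof}

\section{Algorithm for balanced rules}\label{sec::alg}

\begin{theorem}\label{th::almost}
A rule is balanced if and only if there are $p$ and $\delta>0$ such that, for all large $t$, some $p$-stage algorithm uses at most $sL(1+o(1))$ tests and fails on at most $t^{s-\delta}$ edges.
\end{theorem}

\begin{remark}
If the fraction of failures only has to tend to zero, then two stages suffice for every rule. Read a partition into $\lceil L\rceil$ nearly equal classes. For almost all edges it has $s$ active classes, and these can be searched in parallel.
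\end{remark}

\begin{proof}[Proof of Theorem~\ref{th::almost}]
Necessity follows from Theorem~\ref{th::lower} with $\varepsilon$ so small that $2s\lambda^p\varepsilon<\delta$.

Now let $F(q)=1/2$. We have $|F(q)-F(0)|\le sq$ and $|F(q)-F(1)|\le s(1-q)$, so $q$ and $1-q$ are at least $1/(2s)$. We need two lemmas. The first lets us count edges as if the labels of their vertices were independent.

\begin{lemma}\label{lem::label}
Let $E$ be a hypergraph with at most $D$ edges and all degrees at most $Dt^{-1/2}$. Let $\pi$ be a probability distribution on a finite set of labels, each of probability at least $t^{-1/(8s)}$. If $t>s^8$, then the vertices can be labelled so that every sequence of labels $(\ell_1,\dots,\ell_s)$ appears on at most $2D\pi(\ell_1)\cdots\pi(\ell_s)$ edges.
\end{lemma}

The second lemma concerns the following experiment. Let $K=2^m$, and let $\omega$ be a distribution on $[K]$. Take two independent vectors $X,X'\in\{0,1\}^s$ of independent Bernoulli$(q)$ bits, conditioned on $f(X)=0$ and $f(X')=1$. Independently of them, draw independent symbols $U_1,\dots,U_s$ from $\omega$. For $0\le k\le K$, let the $i$th coordinate of $X(k)$ be $X'_i$ if $U_i\le k$, and $X_i$ otherwise. Then $f(X(0))=0$ and $f(X(K))=1$.

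\emph{Bisection} starts with the endpoints $0$ and $K$ and evaluates $f(X(k))$ at their midpoint $k$. The midpoint replaces the left endpoint if the value is 0, and the right endpoint otherwise. After $m$ steps we obtain $Z\in[K]$ with $f(X(Z-1))=0$ and $f(X(Z))=1$.

\begin{lemma}\label{lem::bisect}
Put $\kappa=(2s)^{-2s}$ and $m=\lceil\log_2(2s^3\kappa^{-3})\rceil$. Put $\beta=1/(2s)$ if $f$ is symmetric, and $\beta=\kappa/(2s)$ otherwise. There is a distribution $\omega$ such that $Z$ is uniform on $[K]$ and, for all $z\in[K]$ and $i\in[s]$, we have $\omega(z)\ge1/(sK)$ and
$$
\Ex\bigl[\,|\{j\ne i:U_j=z\}|\ \big|\ Z=z\,\bigr]\le1-\beta.
$$
\end{lemma}

Fix these $m,K,\beta,\omega$, and define
$$
\eta=\frac1{64s^2},\quad \alpha=\frac1{8s\log_2(2s^2K)},\quad \delta=\frac{\alpha\eta\beta^2}{s^2},
$$
$$
N=\lfloor\alpha L\rfloor,\qquad M=\lfloor\eta N\rfloor.
$$
A label is a word $(x_1,\dots,x_N,u_1,\dots,u_M)$. Under $\pi$ its entries are independent, the $x_i$ are Bernoulli$(q)$, and the $u_b$ have distribution $\omega$. Every label has probability at least $(2s^2K)^{-N}\ge t^{-1/(8s)}$. The algorithm has three phases.

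\emph{Phase 1: obtaining both outcomes.} Call a vector in $\{0,1\}^N$ \emph{skewed} if it has fewer than $M$ zeros or fewer than $M$ ones. Put
$$
D_j=(2t)^s\,2^{-j(N-1)},
$$
and let $J$ be the least integer with $D_J<\sqrt t$. Then
$$
(J-1)(N-1)\le s+(s-1/2)L.
$$
So $J=O(1)$, and since $N\le L/8$, we also have $JN\le sL$.

We plan this phase on an auxiliary set of $2t$ vertices. For every sequence $y$ of $j\le J$ skewed vectors we define a hypergraph $E_y$ with $|E_y|\le D_j$. For the empty sequence it consists of all edges. Call a vertex \emph{heavy for $y$} if its degree in $E_y$ exceeds $D_jt^{-1/2}$. There are at most $s\sqrt t$ such vertices. Let $E^*_y$ consist of the edges of $E_y$ that contain none of them. If $j=J$, then $E^*_y$ is empty.

If $j<J$, apply Lemma~\ref{lem::label} to $E^*_y$ with $D=D_j$, and assign to $y$ the $N$ pools $\{v:x_i(v)=1\}$. For $s$ independent labels the outcomes of these pools are independent fair bits. Hence every outcome vector $y'$ is produced by at most $2D_j2^{-N}=D_{j+1}$ edges of $E^*_y$. For skewed $y'$, let $E_{(y,y')}$ consist of these edges.

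There are at most $2^{1+h(\eta)N}$ skewed vectors, and $h(\eta)\le2\sqrt\eta=1/(4s)$. So there are $O(t^{1/4})$ sequences $y$, and only $O(t^{3/4})$ vertices are heavy for at least one of them. Choose $t$ vertices that are never heavy, identify them with the samples, and restrict all pools to them.

The algorithm starts with the empty sequence $y$. It tests the $N$ pools assigned to $y$ in one stage. If the outcome vector is skewed, it appends this vector to $y$ and repeats. By induction $e_{un}\in E^*_y$ at all times, so $y$ never reaches length $J$. Thus for some $y$ of length $j<J$ the outcome vector is not skewed. From now on we use the labels assigned to this $y$.

\emph{Phase 2: parallel bisection.} Among the last $N$ tests take $M$ negative ones, with pools $A_1,\dots,A_M$, and $M$ positive ones, with pools $A'_1,\dots,A'_M$. For $b\in[M]$ and $0\le k\le K$ put
$$
A_b(k)=\{v\in A'_b:u_b(v)\le k\}\cup\{v\in A_b:u_b(v)>k\}.
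$$
Run the bisection for all $b$ simultaneously. This takes $m$ stages and gives numbers $z_b$ with
\begin{equation}\label{eq::jump}
g(A_b(z_b-1))\ne g(A_b(z_b)).
\end{equation}
So far we have used $T_0=(j+1)N+mM$ tests.

Say that a vertex $v$ \emph{hits} $b$ if $u_b(v)=z_b$, and let $w(v)$ be the number of indices that $v$ hits. Call an edge \emph{exceptional} if the sum of $w$ over some $s-1$ of its vertices is at least $M$. Let $E$ consist of the edges of $E^*_y$ on the samples that agree with all outcomes, and let $E'\subset E$ consist of the exceptional ones.

Both conditions depend only on the labels of an edge, so we compute their probabilities for $s$ independent labels. The last outcome vector of Phase~1 has probability $2^{-N}$. Given this vector, the $M$ bisections are independent copies of the experiment of Lemma~\ref{lem::bisect}. Thus $(z_1,\dots,z_M)$ has probability $2^{-mM}$, and
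\begin{equation}\label{eq::E}
|E|\le2D_j2^{-N-mM}=O(t^s2^{-T_0}).
\end{equation}
The copies remain independent when we condition on the $z_b$. The sum of $w$ over $s-1$ given positions is then a sum of $M$ independent variables with values in $[0,s]$ and means at most $1-\beta$. By Hoeffding's inequality, the conditional probability of being exceptional is at most $s\exp(-2\beta^2M/s^2)=O(t^{-2\delta})$. Therefore
\begin{equation}\label{eq::E'}
|E'|=O(t^{s-2\delta}2^{-T_0}).
\end{equation}

\emph{Phase 3: separation.} Divide $[M]$ into at most $\lceil\sqrt M\rceil$ groups of size at most $\lceil\sqrt M\rceil$. For a group $G$, let $w_G(v)$ be the number of indices in $G$ that $v$ hits. Partition the samples according to the vector of all values $w_G(v)$. This gives $2^{O(\sqrt L\log L)}$ classes. The functions $w_G$ and $w$ are constant on each class, also after any refinement.

Read the current partition, and let $V_1,\dots,V_k$ be its active classes, where $0\le k\le s$. If $k=s$, stop. If $k<s$ and $\sum_iw(V_i)\ge M$, also stop. In this case $e_{un}$ is exceptional, because every $V_i$ contains a defective.

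Otherwise some group $G$ satisfies
\begin{equation}\label{eq::deficit}
\sum_{i=1}^kw_G(V_i)<|G|.
\end{equation}
Refine the partition according to $u_b(v)$, $\mathbf 1_{A_b}(v)$ and $\mathbf 1_{A'_b}(v)$ for all $b\in G$, and repeat the reading step. The number of classes grows by a factor of at most $(4K)^{|G|}$.

We claim that the number of active classes increases. For $b\in G$, the two pools in~\eqref{eq::jump} are unions of new classes, and they differ only in vertices that hit $b$. By Lemma~\ref{lem::read}, some new active class consists of such vertices. Hence the sum of $w_G$ over the new active classes is at least $|G|$. By the same lemma, each $V_i$ contains a new active class. If there were only $k$ new active classes, the sum would equal the left side of~\eqref{eq::deficit}, a contradiction.

So Phase~3 takes at most $s+1$ stages. Altogether we have used at most $J+m+s+1$ stages and $T=T_0+O(\sqrt L\log L)$ tests, and one of two cases holds.

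\begin{enumerate}
\item[(A)] A partition with $s$ active classes has been read. By~\eqref{eq::E} and Lemma~\ref{lem::finish}, we finish in $2s$ more stages, with $sL+O(\sqrt L\log L)$ tests in total.
\item[(B)] We know that $e_{un}\in E'$, and by~\eqref{eq::E'}
\begin{equation}\label{eq::slack}
|E'|\le t^{s-\delta}2^{-T}.
\end{equation}
In particular $T\le sL$.
\end{enumerate}

In case (B) the algorithm reports a failure. The outcome sequences of the three phases form a prefix-free set, so the sum of $2^{-T}$ over them is at most 1. By~\eqref{eq::slack}, at most $t^{s-\delta}$ edges lead to case (B).
\end{proof}

\section{Algorithms for perfect and symmetric rules}\label{sec::zero}

\begin{theorem}\label{th::perfect}
A perfect rule $f$ satisfies $C_p(f)=s$ for some $p$ if and only if it is balanced. In that case, for some $p$,
\begin{equation}\label{eq::main}
N_p(t,f)\le s\log_2t+O\bigl(\sqrt{\log t}\,\log\log t\bigr).
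\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th::perfect}]
Necessity follows from Theorem~\ref{th::lower}. For sufficiency we must finish the search in case (B). The next lemma does this, and also gives a convenient way to check that a rule is perfect.

\begin{lemma}\label{lem::perfect}
The following conditions on a rule are equivalent.
\begin{enumerate}
\item The rule is perfect.
\item There is a function $r(t)=o(L)$ with the following property. Let $n\ge1$, $R\subset[t]$ and $|R|<s$. Let $E$ be a hypergraph whose edges all contain $R$ and give the same outcomes on subsets of $R$. Then there is a list of at most $n$ pools such that at most $2^{r(t)-n}|E|$ edges $e\in E$ satisfy $g_e(A)=g_e(A\cap R)$ for every pool $A$ on the list.
\item For every $\varepsilon\in(0,1]$ and all large $t$, if $e_{un}$ lies in a known hypergraph $E$, then the defectives can be found with $\log_2|E|+\varepsilon L$ tests in at most $20s^3/\varepsilon$ stages.
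\end{enumerate}
\end{lemma}

Run the algorithm of Section~\ref{sec::alg}. In case (A) it meets~\eqref{eq::main}. In case (B), apply condition~3 to $E'$ with $\varepsilon=\delta$. By~\eqref{eq::slack} the total number of tests is at most
$$
T+\bigl((s-\delta)L-T\bigr)+\delta L=sL.
$$
Since $J\le sL/N\le2s/\alpha$, the number of stages in either case is at most
\begin{equation}\label{eq::stages}
2s/\alpha+m+s+1+20s^3/\delta,
\end{equation}
which does not depend on $t$.
\end{proof}

For symmetric rules no assumption about adaptive search is needed.

\begin{theorem}\label{th::sym}
A symmetric rule $f$ satisfies $C_p(f)=s$ for some $p$ if and only if it is balanced. In that case~\eqref{eq::main} holds with $p$ bounded by a polynomial in $s$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th::sym}]
Necessity again follows from Theorem~\ref{th::lower}. We show that a balanced symmetric rule is perfect. Write $f_k$ for the outcome when the pool contains $k$ defectives. Call a binary sequence $(f_0,\dots,f_d)$ balanced if $\sum_kf_k\binom dkq^k(1-q)^{d-k}=1/2$ for some $q\in(0,1)$.

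\begin{lemma}\label{lem::window}
If $d\ge1$ and $(f_0,\dots,f_{d+1})$ is balanced, then $(f_0,\dots,f_d)$ or $(f_1,\dots,f_{d+1})$ is balanced.
\end{lemma}

Let $n$, $R$ and $E$ be as in condition~2 of Lemma~\ref{lem::perfect}. Applying Lemma~\ref{lem::window} $|R|$ times, we find $c$ with $0\le c\le|R|$ such that $(f_c,\dots,f_{c+s-|R|})$ is balanced, say at density $q'$. Form a random pool $A$ from $c$ fixed elements of $R$, adding each sample outside $R$ independently with probability $q'$. For every $e\in E$ the outcome $g_e(A)$ is a fair bit, whereas $g_e(A\cap R)=f_c$. For $n$ independent pools, the expected number of edges for which these values always agree is $2^{-n}|E|$. So condition~2 holds with $r=0$, and Theorem~\ref{th::perfect} applies.

For a symmetric rule $\beta=1/(2s)$. Hence $m$, $1/\alpha$ and $1/\delta$ are bounded by polynomials in $s$, and so is~\eqref{eq::stages}.
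\end{proof}

Both sides of the criterion occur among perfect rules.

\begin{corollary}
Every monotone rule satisfies~\eqref{eq::main} for some $p$. For the rule ``exactly one defective'' with $s=3$, adaptive algorithms need only $3L(1+o(1))$ tests and $C_p(f)\to3$ as $p\to\infty$, but $C_p(f)>3$ for every $p$.
\end{corollary}

\begin{proof}
A monotone rule is balanced, since $F(0)=0$ and $F(1)=1$. Consider the pools $B\cup([t]\setminus R)$ with $B\subset R$. If $g_e(A)=g_e(A\cap R)$ for all of them, then by monotonicity $g_e$ depends only on $R$, which is impossible. So condition~2 of Lemma~\ref{lem::perfect} holds with $r=2^s$.

The second rule has $F(q)=3q(1-q)^2\le4/9$, so it is unbalanced. It remains to check condition~2. If $R\ne\emptyset$, let $A$ consist of $[t]\setminus R$ and one element of $R$. Then $g_e(A)=0$ and $g_e(A\cap R)=1$ for all $e\in E$. If $R=\emptyset$, put each sample into one of three pools uniformly at random. All three pools are negative only when the defectives fall into the same pool, which has probability $1/9<2^{-3}$. Using $\lfloor n/3\rfloor$ independent triples gives condition~2 with $r=2$.
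\end{proof}

\begin{remark}
For arbitrary rules, balance alone does not give $C_p(f)=s$. Let $s=2k+1$ and
$$
f=x_s\oplus(x_1\cdots x_k\,\bar x_{k+1}\cdots\bar x_{2k}),
$$
so that $F(1/2)=1/2$. Fix a sample $v$ and answer $\mathbf 1_A(v)$ to every pool $A$. When a correct algorithm stops, the consistent edges cover at most $s$ samples. Outside these samples and $v$, every $2k$-tuple has seen the pattern $1^k0^k$, so every $k$-tuple has seen all $2^k$ patterns. This requires at least $c2^kL$ pools for an absolute constant $c>0$~\cite{ks}, which exceeds $sL$ by a constant factor when $k$ is large.
\end{remark}

\section{Conclusion}\label{sec::concl}

For symmetric rules and for perfect rules, the only obstacle to attaining the counting bound in boundedly many stages is the absence of a fair first test. The same holds for all rules when a polynomially small fraction of failures is allowed.

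We do not know whether Theorem~\ref{th::perfect} remains true if adaptive search is assumed optimal only on the complete hypergraph. We have also made no attempt to minimize the number of stages. For the classical rule with $s\le3$, the bound~\eqref{eq::stages} is far larger than the stage counts in~\cite{v2,v3}.

\appendix[Proofs of Lemmas]

\begin{proof}[Proof of Lemma~\ref{lem::read}]
The restriction of $g$ to unions of classes is determined by the classes containing $v_1,\dots,v_s$. So there are at most $|\cP|^s$ possible restrictions. Two different ones together depend on at most $2s$ classes, and hence differ on a uniformly random union with probability at least $4^{-s}$. If $n>2s4^s\ln|\cP|$, then $n$ independent random unions distinguish all pairs with positive probability. This proves claim~1.

Adding a class without defectives does not change an outcome, which gives claim~2. For claim~3, pass from one union to the other by adding or removing one class at a time; some step changes the outcome. For claim~4, apply claim~3 in $\cP'$ to $S$ and $S\cup V$, where $S$ is a witness for $V$.
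\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem::finish}]
Every active class contains exactly one defective. Delete from $E$ the edges that violate this. Let $V$ be an active class with witness $S$. For $B\subset V$ we have $g(S\cup B)\ne g(S)$ exactly when $B$ contains the defective of $V$. Thus, if this defective lies in one of $n$ disjoint subsets of $V$, one stage of $\lceil\log_2n\rceil$ tests tells us which.

Group the vertices of $V$ of positive degree by the value $d=\lfloor\log_2\deg v\rfloor$. There are at most $sL+1$ groups, so one stage of $O(\log L)$ tests finds the group of the defective. This group has at most $2^{-d}|E|$ vertices, and a second stage finds the defective with at most $\log_2|E|-d+1$ tests. The set $\tilde E$ of edges containing it has fewer than $2^{d+1}$ elements. So the two stages cost at most
$$
\log_2|E|-\log_2|\tilde E|+O(\log L)
$$
tests. Replace $E$ by $\tilde E$ and pass to the next active class. The costs telescope.
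\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem::label}]
Label the vertices independently according to $\pi$. Fix $(\ell_1,\dots,\ell_s)$, and put $\mu=D\prod_i\pi(\ell_i)\ge Dt^{-1/8}$. The number of edges carrying this sequence has mean at most $\mu$. Disjoint edges are labelled independently, so its variance is at most the number of ordered pairs of intersecting edges, which is at most $sD^2t^{-1/2}$. By Chebyshev's inequality it exceeds $2\mu$ with probability at most $st^{-1/4}$. There are at most $t^{1/8}$ sequences, and $st^{-1/8}<1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem::bisect}]
We start with a continuous version. Let $\xi_1,\dots,\xi_s$ be uniform on $(0,1]$, independent of each other and of $X,X'$. For $\theta\in[0,1]$, let $Y(\theta)$ be the value of $f$ on the vector whose $i$th coordinate is $X'_i$ if $\xi_i\le\theta$, and $X_i$ otherwise. The search keeps an interval $(a,b]$ with $Y(a)=0$ and $Y(b)=1$, initially $(0,1]$.

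Condition on the answers obtained so far, an event of positive probability. The conditional probability that $Y(\theta)=1$ is continuous in $\theta$, because $Y(\theta)\ne Y(\theta')$ requires some $\xi_i$ between $\theta$ and $\theta'$. It equals 0 at $a$ and 1 at $b$. Choose $\theta\in(a,b)$ where it equals $1/2$. Continue with $(a,\theta]$ if $Y(\theta)=1$, and with $(\theta,b]$ otherwise.

After $m$ steps there are $K$ equally likely results. Their intervals $I_1,\dots,I_K$, numbered from left to right, partition $(0,1]$. Let $\omega(z)$ be the length of $I_z$, and let $U_i$ be the index of the interval containing $\xi_i$. Then this search is exactly the bisection of Section~\ref{sec::alg}, and $Z$ is uniform.

If $Z=z$, then $U_i=z$ for some $i$. Hence $1/K\le s\omega(z)$.

Fix $i$. Since $f$ depends on its $i$th variable, there are vectors $x,x'$ differing only in coordinate $i$ with $f(x)=0$ and $f(x')=1$. The event $X=x$, $X'=x'$ has probability at least $\kappa$, and on this event $Z=U_i$. Therefore
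$$
1/K\ge\Pr(Z=z,\,U_i=z)\ge\kappa\,\omega(z).
$$
It follows that $\omega(z)\le1/(\kappa K)$ and $\Pr(U_i=z\mid Z=z)\ge\kappa/s$. If $f$ is symmetric, these $s$ conditional probabilities are equal and sum to at least 1, so each is at least $1/s$. In both cases
\begin{equation}\label{eq::pivot}
\Pr(U_i=z\mid Z=z)\ge2\beta.
\end{equation}

Let $H=|\{j:U_j=z\}|$. Since $H\le1+\binom H2$,
$$
\Ex[H\mid Z=z]\le1+s^2\omega(z)^2K\le1+\frac{s^2}{\kappa^2K}\le1+\beta.
$$
Subtracting~\eqref{eq::pivot} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem::perfect}]
Condition~3 implies condition~1, because $\varepsilon$ is arbitrary.

\emph{Condition 1 implies condition 2.} Let $r_0\ge0$ be the function from Definition~\ref{def::perfect}, and put $r=r_0+s!+\log_2s!$. If $n\le s!$ or $E$ is empty, use the empty list. Otherwise run the adaptive algorithm for $E$, answering each pool $A$ with the common value of $g_e(A\cap R)$. Stop after $n-s!$ tests, or earlier if at most $s!$ edges agree with the answers. Put the pools asked on the list.

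If more than $s!$ edges remain, then the rest of the decision tree has depth at most $\log_2|E|+r_0-n+s!$. Each leaf is reached by at most $s!$ edges, so at most $2^{r-n}|E|$ edges remain. If at most $s!$ edges remain, note that each of their functions $g_e$ depends on a vertex outside $R$. So for each of them we can add a pool $A$ with $g_e(A)\ne g_e(A\cap R)$, and then no edge remains.

\emph{Condition 2 implies condition 3.} We may assume that $r\ge\log_2(4s)$. Put $n=\lfloor\varepsilon L/(3s^2)\rfloor$. Let $R$ be the set of defectives found so far, and let $E_0$ be the initial hypergraph. We let $E$ denote the current set of edges of $E_0$ that contain $R$ and agree with all outcomes. While $|R|<s$, we find one more defective in two steps.

\emph{Step 1.} Test all subsets of $R$. Then carry out iterations, each of which tests the list given by condition~2 for the current $E$. If $g(A)=g(A\cap R)$ for all pools on the list, then $|E|$ is divided by at least $2^{n-r}$, and we iterate again. Otherwise take $A$ with $g(A)\ne g(A\cap R)$, and put $S=A\cap R$ and $V=A\setminus R$. In the partition $\cP$ formed by the nonempty sets among $S$, $V$ and $[t]\setminus A$, the class $V$ is active with witness $S$.

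\emph{Step 2.} We maintain a partition $\cP$ and an active class $V$, disjoint from $R$, with a witness $S$. One iteration goes as follows.

Put $\tau=2s2^{-n}|E|$. Make every vertex of $V$ of degree at least $\tau$ a separate part. Group the other vertices of $V$ greedily into parts of total degree less than $2\tau$, all but one of which have total degree at least $\tau$. There are at most $2^{n-1}+1\le2^n$ parts. Adding empty ones, denote them by $V_a$, $a\in\{0,1\}^n$.

Let $B_\ell$ be the union of the parts with $a_\ell=1$. Test the $n$ pools $S\cup B_\ell$, and put $c_\ell=g(S\cup B_\ell)\oplus g(S)$. In a second stage test $S\cup V_c$.

Suppose that $g(S\cup V_c)\ne g(S)$. Then every consistent edge meets $V_c$. If $V_c$ is a single vertex, it is a new defective, and Step~2 ends. Otherwise fewer than $2\tau$ edges remain, so $|E|$ is divided by at least $2^{n-r}$. Split $V$ into $V_c$ and $V\setminus V_c$, and iterate with $V_c$ and the same witness.

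Suppose now that $g(S\cup V_c)=g(S)$; call this a \emph{miss}. We show how to obtain two active classes inside $V$. If a refinement of $\cP$ has only one active class $W$ inside $V$, then Lemma~\ref{lem::read} gives
\begin{equation}\label{eq::single}
g(S\cup B)\ne g(S)\iff W\subset B
\end{equation}
for every union $B\subset V$ of its classes. Indeed, compare $S\cup B$ with $S\cup V$ if $W\subset B$, and with $S$ otherwise.

Split $V$ into $V_c$ and the sets $W_1,\dots,W_n$, where $W_\ell$ is the union of the parts whose index first differs from $c$ in position $\ell$. Read this partition. At least one class inside $V$ is active. If there is only one, then by~\eqref{eq::single} it is not $V_c$, so it is some $W_\ell$. In that case split every class inside $V$ by membership in $B_\ell$, and read again. The class $W_\ell$ is not split and stays active. If it were still the only active class inside $V$, then~\eqref{eq::single} would show that $c_\ell=1$ exactly when $W_\ell\subset B_\ell$. By the definition of $W_\ell$, this inclusion holds exactly when $c_\ell=0$, a contradiction.

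So after at most two readings $V$ contains two active classes. Iterate with one of them and a witness for it. The number of active classes never decreases during Step~2, and every miss increases it. Hence there are at most $s-1$ misses for each defective.

\emph{Cost.} Call an iteration \emph{productive} if it is neither a miss nor the last one of its step. Such an iteration takes at most two stages and $n+1$ tests, and divides $|E|$ by at least $2^{n-r}$. Since $E$ is never empty, there are at most
$$
\frac{\log_2|E_0|}{n-r}\le\frac{4s^3}{\varepsilon}
$$
productive iterations. Together they cost at most $\log_2|E_0|+o(L)$ tests.

There are at most $s(s+1)$ other iterations. Every partition therefore has $O(L)$ classes, and a reading costs $O(\log L)$ tests. So each of these iterations takes at most four stages and $n+o(L)$ tests. The subsets of $R$ take $s$ stages and $O(1)$ tests in all. In total we use at most
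$$
\log_2|E_0|+2s^2n+o(L)\le\log_2|E_0|+\varepsilon L
$$
tests and $8s^3/\varepsilon+4s(s+1)+s\le20s^3/\varepsilon$ stages.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem::window}]
Put $a_k=(-1)^{f_k}$ and
$$
P(x)=\sum_{k=0}^da_k\binom dkx^k,\qquad Q(x)=\sum_{k=0}^da_{k+1}\binom dkx^k.
$$
Substituting $x=q/(1-q)$, we must show that $P$ or $Q$ has a positive root. We are given that
$$
P(x)+xQ(x)=\sum_{k=0}^{d+1}a_k\binom{d+1}kx^k
$$
has one. If $a_0=a_1$ and neither $P$ nor $Q$ has a positive root, then both have the sign $a_0$ on $[0,\infty)$. So does $P+xQ$, a contradiction.

Thus, changing all signs if necessary, we may assume that $a_0=1$ and $a_1=-1$. If $a_j=(-1)^j$ for all $j\le d$, then $P(1)=0$. Otherwise let $\ell$ be the first index with $a_\ell\ne(-1)^\ell$, so that $2\le\ell\le d$. If $\ell$ is even, put $G=P$ and $k=\ell$. If $\ell$ is odd, put $G=-Q$ and $k=\ell-1$. In both cases $k$ is even, $2\le k\le d$, and
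$$
G(x)=\sum_{j=0}^db_jT_j,\qquad T_j=\binom djx^j,
$$
where $b_j=\pm1$, $b_j=(-1)^j$ for $j<k$, and $b_k=-1$. Since $G(0)=1$, it suffices to find $x>0$ with $G(x)<0$.

Take $x=\min\{1,\frac{k+1}{2(d-k)}\}$, with $x=1$ if $d=k$. Then $T_{j+1}\le T_j/2$ for all $j\ge k$. The difference $b_j-(-1)^j$ is at most 0 for even $j$ and at most 2 for odd $j$. Hence
\begin{align*}
G(x)&\le(1-x)^d-2T_k+2(T_{k+1}+T_{k+3}+\cdots)\\
&\le(1-x)^d-\tfrac23T_k.
\end{align*}
If $x=1$, this is negative. If $x<1$, then the inequality of arithmetic and geometric means gives
$$
T_k\ge\frac{(d-k)^kx^k}{k!}=\frac{((k+1)/2)^k}{k!}\ge1,
$$
while $(1-x)^d\le e^{-dx}\le e^{-3/2}<2/3$. So $G(x)<0$ in this case as well.
\end{proof}

\end{document}
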